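# A ray test for bounded efficient frontiers in convex vector optimization with analytic or polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formula for the asymptotic cone of the efficient set of a convex vector problem presupposes a bound on the objective over that set. We ask whether such a bound can be checked one ray at a time. Let $F$ be real-analytic on a polyhedron $X\subseteq\mathbb R^n$ and convex with respect to a closed convex pointed cone $P\subseteq\mathbb R^m$. Suppose that its efficient frontier is nonempty and bounded on every ray in $X$. If $P$ is facially exposed, we prove that the frontier is nonempty and bounded on every nonempty subset of $X$ given by finitely many convex polynomial inequalities, uniformly for bounded right-hand sides. This uniform statement holds for all such $F$ only if $P$ is facially exposed. For polynomial $F$ we also determine the exact class of cones, which is strictly larger and contains the exponential cone. Finally, for every semialgebraic $P$ with a nonexposed face, we construct a $P$-convex polynomial map of two variables whose efficient set is nonempty and bounded on every line, but unbounded on the plane.

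**Key words.** convex vector optimization, efficiency, proper efficiency, asymptotic cones, facially exposed cones, convex polynomials

**Mathematics subject classification.** 90C25, 90C29, 90C31, 52A20

## 1 Introduction

A vector minimization problem usually has a continuum of solutions, and one of the first things to decide is whether their objective values stay bounded. Throughout, $P\subseteq\mathbb R^m$ is a closed convex pointed cone. Given a closed convex set $K\subseteq\mathbb R^n$ and $F:K\to\mathbb R^m$, a point $\bar x\in K$ is

- *efficient* if $(F(K)-F(\bar x))\cap(-P)=\{0\}$;
- *properly efficient* if $\overline{\operatorname{cone}}(F(K)-F(\bar x)+P)\cap(-P)=\{0\}$.

We write $E(K)$ and $E_{\rm pr}(K)$ for the corresponding sets, and call $F(E(K))$ the *frontier* of $F$ on $K$. With $A^\infty$ denoting the asymptotic cone of a set $A$, put
$$R_P(K)\doteq\{v\in K^\infty:\ F(x+tv)-F(x)\in-P\quad\forall\,x\in K,\ \forall\,t>0\}.$$

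For convex problems, the behaviour of $F$ along rays decides whether the weakly efficient set is nonempty and compact [4, 7]. Less is known for efficiency. Following Deng [5], Flores-Bazán and Lara [6, Theorems 5.1 and 5.2] obtain the formula $E(K)^\infty=R_P(K)$ and, for polyhedral cones, a characterization of the nonemptiness and boundedness of $E(K)$. Both involve their assumption (13), which requires the scalarizations of $F$ to be bounded above on the unknown set $E(K)$.

On a single ray, boundedness of the frontier is a sign condition on one derivative (Lemma 3.1). This leads to our question: *if the frontier is nonempty and bounded on every ray of a polyhedron, is it so on the polyhedron itself, and after constraints are added?* No uniformity from one ray to another is assumed. The answer is negative for $C^\infty$ convex functions, even when $m=1$. For analytic $P$-convex maps it depends on the faces of the ordering cone.

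1. If $P$ is facially exposed, the answer is positive for all finite systems of convex polynomial constraints, uniformly for bounded right-hand sides. Moreover, $E_{\rm pr}(K)^\infty=E(K)^\infty=R_P(K)$ on these constraint sets (Theorem 4.2). This covers polyhedral, second-order and positive semidefinite cones.
2. The uniform statement for all analytic maps characterizes facially exposed cones. For polynomial maps it characterizes a weaker property, called (H) below (Theorem 5.3).
3. If $P$ is semialgebraic and not facially exposed, the test fails for a single unconstrained polynomial problem in two variables (Theorem 5.4).

The closest earlier results that we know concern scalar problems or polyhedral orders. For $m=1$, attainment on polyhedra follows from [12, Theorem 27.3], and attainment for convex polynomial data is treated in [1]. Hieu [9, Lemma 7] bounds the values at the weighted-sum solutions, with positive weights, of two convex polynomials that are bounded below. Forsgren and Sporre [8], continuing work of Dikin, Stewart and Todd, bound least-squares solutions uniformly over a finitely generated cone of weight matrices. Existence results for polynomial problems with the Pareto order, under nondegeneracy at infinity, are given in [10]. We use analyticity in the manner of Rockafellar's faithful convexity [13], which Borwein and Wolkowicz [3] combined with the facial structure of a cone in duality theory.

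Section 2 collects definitions and two auxiliary lemmas. Section 3 attaches a face of $P$ to each ray and compares parallel rays. Section 4 proves the ray test, and Section 5 shows that its hypotheses on $P$ cannot be weakened.

## 2 Definitions and preliminary results

Let $P^*\doteq\{q:\langle q,p\rangle\ge0\ \ \forall\,p\in P\}$, and put $h_q\doteq\langle q,F(\cdot)\rangle$ for $q\in\mathbb R^m$. The map $F$ is *$P$-convex* if $h_q$ is convex for all $q\in P^*$. If $q\in P^*$ and $h_q$ has a unique minimizer on $K$, that point is efficient.

We use the Tarski–Seidenberg theorem and the following standard facts.

- **(F1)** Let $h$ be continuous and convex on a closed convex set $K$. If $h$ is bounded above on a nonempty set $A\subseteq K$ and $v\in A^\infty$, then $t\mapsto h(x+tv)$ is nonincreasing on $[0,\infty)$ for every $x\in K$ [12, Section 8].
- **(F2)** (Łojasiewicz) If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^k\le c|f|$ for some integer $k\ge1$ and some $c>0$ [2, Corollary 2.6.7].
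- **(F3)** A positive semialgebraic function $\omega$ on $(0,1]$ satisfies $\omega(\varepsilon)\sim c\varepsilon^\kappa$ as $\varepsilon\downarrow0$, for some $c>0$ and $\kappa\in\mathbb Q$; see [10, Lemma 2.6].

For $p\in P$, the smallest face of $P$ containing $p$ is
$$\operatorname{face}(p)=\{y\in P:\ Mp-y\in P\ \text{ for some }M>0\}.$$
It is the unique face with $p$ in its relative interior. A face is *exposed* if it equals $P\cap q^\perp$ for some $q\in P^*$. Since intersections of exposed faces are exposed, all faces of $P$ are exposed exactly when (a) below holds.

**Definition 2.1.** (a) $P$ is *facially exposed* if $p'\in\operatorname{face}(p)$ whenever $p,p'\in P$ satisfy
$$q\in P^*,\ \langle q,p\rangle=0\ \Longrightarrow\ \langle q,p'\rangle=0.\tag{1}$$

(b) $P$ has *property* (H) if $p'\in\operatorname{face}(p)$ whenever $p,p'\in P$ satisfy, for some integer $k\ge1$ and some $c>0$, the Hölder bound
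$$\langle q,p'\rangle^k\le c\,\langle q,p\rangle\qquad\forall\,q\in P^*,\ \|q\|\le1.\tag{2}$$

As (2) implies (1), facially exposed cones have property (H). By (F2), the two notions coincide for semialgebraic cones. The next example shows that they differ in general.

**Example 2.2.** Consider the exponential cone
$$P=\operatorname{cl}\{y\in\mathbb R^3:\ y_2>0,\ y_2e^{y_1/y_2}\le y_3\}.$$
Its only nonexposed face is the ray through $p=(0,0,1)$ [11], so (H) needs checking only for this $p$. Let $p'$ satisfy (2). Taking $q=(0,1,0)$ gives $p'=(-a,0,a')$ with $a,a'\ge0$. For $s\ge1$, the vector $q=(-1,s-1,e^{-s})/(2s)$ lies in $P^*$ and has norm at most $1$. Thus $(a/2s)^k\le ce^{-s}/(2s)$ for all $s\ge1$, which forces $a=0$. Hence $P$ has property (H).

The last assertion of the following lemma is essentially [6, Lemmas 4.7 and 4.9].

**Lemma 2.3.** *Let $F$ be continuous and $P$-convex on a nonempty closed convex set $K$. If $F(K)\subseteq F(D)+P$ for a compact set $D\subseteq K$, then*
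$$E_{\rm pr}(K)\ne\emptyset,\qquad F(E(K))\subseteq F(D),\qquad E_{\rm pr}(K)^\infty=E(K)^\infty=R_P(K).$$

*Proof.* Take $q\in\operatorname{int}P^*$. A minimizer $\bar x$ of $h_q$ on $D$ minimizes $h_q$ on $K$. It is properly efficient, since $q$ is negative on $-P\setminus\{0\}$. If $x\in E(K)$ and $F(x)\in F(y)+P$ with $y\in D$, then $F(x)=F(y)$. Thus every scalarization is bounded on $E(K)$, and (F1) gives $E(K)^\infty\subseteq R_P(K)$. Finally, $F$ is constant on $\bar x+R_P(K)$ by efficiency of $\bar x$. Hence $\bar x+R_P(K)\subseteq E_{\rm pr}(K)\subseteq E(K)$. □

The next proof is the classical elimination argument for convex polynomial systems; compare [1] and [9, Proposition 11].

**Lemma 2.4.** *Let $g=(g_1,\dots,g_l)$ consist of convex polynomials on $\mathbb R^n$, and let $N$ be a subspace. Suppose that $g(x_k)\le b_k$, where $\{b_k\}$ and $\{\operatorname{dist}(x_k,N)\}$ are bounded. Then there is a bounded sequence $y_k\in x_k+N$ with $g(y_k)\le b_k$.*

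*Proof.* We use induction on $l$. Let $M$ be the convex cone of directions $v\in N$ along which every $g_j$ is nonincreasing. A nonincreasing convex polynomial on $\mathbb R$ is affine. So, for $v\in M$,
$$g_j(x+tv)=g_j(x)+t\,g_j^\infty(v),$$
where the asymptotic slope $g_j^\infty(v)\le0$ does not depend on $x$.

Suppose that some $v\in M$ gives a negative slope. Discard all constraints with negative slope along $v$, and apply the induction hypothesis to the others. Adding $tv$ to the resulting sequence, with $t$ large and independent of $k$, restores the discarded constraints.

Otherwise (in particular if $l=0$), $M$ is a subspace along which $g$ is constant. Let $y_k$ be the orthogonal projection of $x_k$ onto $M^\perp$. If $\|y_k\|\to\infty$ along a subsequence, a cluster point of $y_k/\|y_k\|$ lies in $N\cap M^\perp$. By (F1) it also lies in $M$, which is impossible. □

## 3 The ray condition and terminal faces

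In Sections 3 and 4, $X\subseteq\mathbb R^n$ is a nonempty polyhedron, and $F$ is real-analytic on a neighbourhood of $X$ and $P$-convex on $X$. The *ray condition* is
$$\forall\,x\in X,\ \forall\,v\in X^\infty:\qquad F'(x+tv)v\in P\quad\text{for all sufficiently large }t.\tag{R}$$

**Lemma 3.1.** *Condition* (R) *holds if and only if the frontier of $F$ is nonempty and bounded on every ray contained in $X$.*

*Proof.* Fix a ray and put $\varphi(t)=F(x+tv)$ for $t\ge0$. If $\varphi'(t)\in P$ for $t\ge T$, then $\varphi(t)\in\varphi(T)+P$ for such $t$, and Lemma 2.3 applies.

Conversely, let the frontier on the ray be bounded and let $t_0$ be efficient. By $P$-convexity, $\varphi'$ and the difference quotients of $\varphi$ are nondecreasing in the order of $P$. So it suffices to exclude the possibility that $\varphi'(t)\notin P$ for every $t$.

Assume this, and let $t\ge t_0$. If $s<t$ and $\varphi(t)-\varphi(s)\in P$, then $\varphi'(t)\in P$, which is excluded. If $s>t$ and $\varphi(s)-\varphi(t)\in-P\setminus\{0\}$, then
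$$\frac{\varphi(s)-\varphi(t_0)}{s-t_0}\in\frac{\varphi(s)-\varphi(t)}{s-t}-P\subseteq-P\setminus\{0\},$$
against the efficiency of $t_0$. Hence every $t\ge t_0$ is efficient, and $\varphi$ is bounded. By (F1), $\varphi(t)-\varphi(t_0)\in-P$ for $t\ge t_0$, so $\varphi$ is constant there. Then $\varphi'(t)=0\in P$, a contradiction. □

Assume (R). Since $F'(x+tv)v$ is nondecreasing in $t$, the faces $\operatorname{face}(F'(x+tv)v)$ increase for large $t$, and so are eventually equal. We call their final value the *terminal face* $G(x,v)$. We have
$$F'(x+tv)v\in\operatorname{ri}G(x,v)\ \text{ for large }t,\qquad F'(x+tv)v\in\operatorname{span}G(x,v)\ \text{ for all }t\ge0,\tag{3}$$
where the second relation follows from the first by analyticity.

The next lemma is the only step of the ray test that uses Definition 2.1.

**Lemma 3.2.** *Assume* (R) *and one of the following:*

(a) *$P$ is facially exposed;*

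(b) *$P$ has property* (H) *and $F$ is polynomial.*

*Then, for every $v\in X^\infty$, the face $G(x,v)$ does not depend on $x\in X$.*

*Proof.* Take $x,y\in X$, and $T$ so large that
$$p\doteq F'(x+Tv)v\in\operatorname{ri}G(x,v),\qquad p'\doteq F'(y+Tv)v\in\operatorname{ri}G(y,v).$$
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}G(x,v)$. A relative ball of some radius $\delta>0$ around $p$ lies in $P$, so
$$\delta\|\Pi q\|\le\langle q,p\rangle\qquad\forall\,q\in P^*.\tag{4}$$
Consider the compact set
$$\Sigma\doteq\{q\in\mathbb R^m:\ \|q\|\le1,\ h_q\text{ is convex on }X\},$$
which contains every $q\in P^*$ with $\|q\|\le1$. If $q\in\Sigma$ and $\Pi q=0$, then $h_q$ is constant on $x+\mathbb R_+v$ by (3). By (F1) it is nonincreasing on $y+\mathbb R_+v$. Thus
$$q\in\Sigma,\ \Pi q=0\ \Longrightarrow\ \langle q,p'\rangle\le0.\tag{5}$$

Relations (4) and (5) give (1). If $F$ is polynomial, then $\Sigma$ is semialgebraic, even when $P$ is not. In that case (5) and (F2) give $\max\{\langle q,p'\rangle,0\}^k\le c\|\Pi q\|$ on $\Sigma$, and (4) yields (2).

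Under either hypothesis we conclude that $p'\in\operatorname{face}(p)$, that is, $G(y,v)\subseteq G(x,v)$. Exchanging $x$ and $y$ gives equality. □

## 4 Boundedness of the frontier and asymptotic formulas

Given convex polynomials $g=(g_1,\dots,g_l)$ on $\mathbb R^n$, with $l\ge0$, put
$$K_b\doteq\{x\in X:\ g(x)\le b\},\qquad b\in\mathbb R^l.$$
Every polyhedron contained in $X$ has this form. We say that $F$ has *uniformly bounded frontiers on $X$* if, for every such $g$, we have $E(K_b)\ne\emptyset$ whenever $K_b\ne\emptyset$, and $\bigcup_{b\in\mathcal B}F(E(K_b))$ is bounded for every bounded $\mathcal B\subseteq\mathbb R^l$.

The main step deals with a sequence of weights whose limit may lose all information along a subspace. We rescale the weights on that subspace and argue by induction.

**Lemma 4.1.** *Assume* (R)*, and that $G_v\doteq G(x,v)$ is independent of $x$ for every $v\in X^\infty$. Let $L$ be a subspace spanned by $L\cap X^\infty$. Let $q_k\in P^*$ and $x_k\in K_{b_k}$, where $\{b_k\}$ and $\{\operatorname{dist}(x_k,L)\}$ are bounded. Then, along a subsequence, there is a bounded sequence*
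$$y_k\in K_{b_k}\cap(x_k+L)\quad\text{with}\quad h_{q_k}(y_k)\le h_{q_k}(x_k).$$

*Proof.* We use induction on $\dim L$ and pass to subsequences freely. For $L=\{0\}$ take $y_k=x_k$.

Apply Lemma 2.4, with the inequalities defining $X$ included among the constraints. It gives a bounded sequence $u_k\in K_{b_k}\cap(x_k+L)$, and we may assume $u_k\to u\in X$. If $h_{q_k}(u_k)\le h_{q_k}(x_k)$ infinitely often, we are done. So assume
$$h_{q_k}(x_k)<h_{q_k}(u_k)\qquad\forall\,k.\tag{6}$$

*Step 1: a limit weight.* Let $Y$ be the span of all $G_v$ with $v\in L\cap X^\infty$. By (3) and linearity, $F'(x)L\subseteq Y$ for every $x\in X$. Hence
$$x,x'\in X,\ x'-x\in L\ \Longrightarrow\ F(x')-F(x)\in Y.\tag{7}$$
By (6) and (7), the orthogonal projection of $q_k$ onto $Y$ is nonzero. Normalize it to a unit vector $r_k$, and assume $r_k\to r\in Y$.

On each set $X\cap(x+L)$, relation (7) shows that $h_{r_k}$ is a positive multiple of $h_{q_k}$ plus a constant. Therefore $h_r$ is convex on the polyhedron $S\doteq X\cap(u+L)$. Also, $r$ is nonnegative on $P\cap Y$. By (R), it follows that $h_r$ is eventually nondecreasing along every ray in $S$.

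*Step 2: a smaller subspace.* Let $C$ consist of those $v\in S^\infty=L\cap X^\infty$ for which $h_r$ is nonincreasing on $x+\mathbb R_+v$ for all $x\in S$. Put $N\doteq\operatorname{span}C$. On each such ray $h_r$ is eventually constant, hence constant by analyticity. Thus
$$h_r'(x)w=0\qquad\forall\,x\in S,\ \forall\,w\in N.\tag{8}$$

Since $0\ne r\in Y$, there is $v\in L\cap X^\infty$ such that $r$ does not vanish on $G_v$. Being nonnegative on $G_v$, it is positive on $\operatorname{ri}G_v$. By (3), $h_r'(u+tv)v>0$ for large $t$, so $v\notin N$. Hence $N$ is a proper subspace of $L$, and the induction hypothesis applies to it.

*Step 3: boundedness modulo $N$.* Let $\pi$ be the orthogonal projection onto $N^\perp$. We claim that the convex set
$$\Lambda\doteq\pi(\{x\in S:\ h_r(x)\le h_r(u)\})$$
is bounded. By (8), the value $h_r(x)$ for $x\in S$ depends only on $\pi x$. By Lemma 2.4, bounded sequences in $\pi(S)$ lift to bounded sequences in $S$. Hence $\Lambda$ is closed.

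If $\Lambda$ were unbounded, it would contain a ray $\pi u+\mathbb R_+w$ with $w\ne0$. Since $S$ is a polyhedron, $w=\pi v$ for some $v\in S^\infty$. Then $h_r(u+tv)\le h_r(u)$ for all $t\ge0$. By (F1) we get $v\in C$, and so $w=0$, a contradiction. We may therefore choose $\rho>0$ such that
$$x\in S,\ h_r(x)\le h_r(u)\ \Longrightarrow\ \|\pi(x-u)\|<\rho.\tag{9}$$

*Step 4: conclusion.* Suppose that $\|\pi(x_k-u_k)\|\ge\rho$ infinitely often. Choose $z_k\in[u_k,x_k]$ with $\|\pi(z_k-u_k)\|=\rho$. By convexity and (6), $z_k\in K_{b_k}$ and $h_{q_k}(z_k)\le h_{q_k}(u_k)$. The induction hypothesis, applied to $N$ and $z_k$, gives a bounded sequence $w_k\in K_{b_k}\cap(z_k+N)$ with $h_{q_k}(w_k)\le h_{q_k}(u_k)$.

As $w_k-u_k\in L$, we have $h_{r_k}(w_k)\le h_{r_k}(u_k)$. A cluster point $w$ of $\{w_k\}$ then satisfies $w\in S$, $h_r(w)\le h_r(u)$ and $\|\pi(w-u)\|=\rho$. This contradicts (9).

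Consequently $\{\operatorname{dist}(x_k,N)\}$ is bounded. The induction hypothesis, now applied to $N$ and $x_k$, gives the required points $y_k$. □

**Theorem 4.2.** *Assume that $P$ is facially exposed, or that $P$ has property* (H) *and $F$ is polynomial. The following assertions are equivalent:*

(a) *the frontier of $F$ is nonempty and bounded on every ray in $X$;*

(b) (R) *holds;*

(c) *$F$ has uniformly bounded frontiers on $X$.*

*When they hold, every nonempty $K=K_b$ satisfies*
$$E_{\rm pr}(K)\ne\emptyset,\qquad E_{\rm pr}(K)^\infty=E(K)^\infty=R_P(K).$$
*In particular, $E(K)$ is then bounded if and only if $R_P(K)=\{0\}$.*

*Proof.* The equivalence of (a) and (b) is Lemma 3.1. Since rays are polyhedra, (c) implies (a).

Assume (b), and fix $g$ and a bounded set $\mathcal B$. We claim that there is $M>0$ such that, with $D_b\doteq\{y\in K_b:\|y\|\le M\}$,
$$\forall\,b\in\mathcal B,\ \forall\,q\in P^*,\ \forall\,x\in K_b\quad\exists\,y\in D_b:\quad h_q(y)\le h_q(x).\tag{10}$$
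Otherwise, choose $b_k,q_k,x_k$ violating (10) for $M=k$. The polyhedron $X$ is the sum of a polytope and $X^\infty$, so the points $x_k$ stay at bounded distance from $L=\operatorname{span}X^\infty$. Lemmas 3.2 and 4.1 give a contradiction.

Let $b\in\mathcal B$ with $K_b\ne\emptyset$. The set $F(D_b)+P$ is nonempty, closed and convex. If it missed some $F(x)$ with $x\in K_b$, strict separation would give $q\in P^*$ with $h_q(x)<\min_{D_b}h_q$, against (10). Thus $F(K_b)\subseteq F(D_b)+P$. Lemma 2.3 now gives (c) and the remaining assertions. □

For the Pareto order we obtain a version of [6, Theorem 5.2(a)] for analytic functions in which no condition refers to the efficient set.

**Corollary 4.3.** *Let $P=\mathbb R^m_+$, and let the components $f_1,\dots,f_m$ of $F$ be convex and real-analytic on $\mathbb R^n$. Then $E(X)$ is nonempty and bounded if and only if $R_P(X)=\{0\}$ and each $f_i$ attains its infimum on $X$.*

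*Proof.* Suppose that the infima are attained. If (R) fails, some $f_i$ is strictly decreasing along a ray in $X$, with direction $v$. By (F1), $f_i$ is constant on the ray with direction $v$ starting at a minimizer. By analyticity it is constant on the whole line, and by (F1) on all parallel lines. This is a contradiction, so Theorem 4.2 applies.

Conversely, let $E(X)$ be nonempty and bounded. Then $R_P(X)=\{0\}$, since $E(X)+R_P(X)\subseteq E(X)$. By (F1), each section $\{x\in X:F(x)\le F(z)\}$ with $z\in X$ is compact, and a minimizer of $\sum_if_i$ on it is efficient. Hence $f_i$ attains its infimum over $X$ on the closure of $E(X)$. □

The following examples explain the hypotheses and the form of Theorem 4.2.

**Example 4.4.** (a) Take $P=\mathbb R_+$ and $F(x)=x_1+\theta(x_1^2-x_2)$ on $\mathbb R^2$, where $\theta$ is a nonconstant $C^\infty$ convex function vanishing on $(-\infty,0]$. Then $F$ is convex and satisfies (R), but it is unbounded below on the parabola $x_2=x_1^2$. So analyticity cannot be replaced by smoothness. The choice $\theta(z)=z^2$ shows that convexity cannot be dropped.

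(b) The function $F(x)=x_1$ is constant on every ray in $\{x:x_2\ge x_1^2\}$ and has no minimizer there. So the polyhedron on which (R) is tested cannot be replaced by an arbitrary closed convex set.

(c) Condition (R) is not necessary for boundedness on one particular set. For $F(x)=xx^\top$ on $\mathbb R^2$ with the semidefinite order, $E(\mathbb R^2)=\{0\}$, whereas $F'(e_1+te_2)e_2$ is indefinite for every $t$.

## 5 Characterizing the ordering cones

The maps in this section are defined on $\mathbb R^2$, with coordinates $(s,t)$. They satisfy (R), and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. For such a map, every ray or line $\ell$ contains a segment $D$ with $F(\ell)\subseteq F(D)+P$. By Lemma 2.3, $E(\ell)$ is nonempty and bounded. We also use that a coercive convex analytic function has a unique minimizer, since otherwise it would be constant on a line.

We begin with an explicit failure of the ray test.

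**Example 5.1.** Let
$$P=\Big\{y\in\mathbb R^5:\ \sum_{i=0}^4y_i\varepsilon^i\ge0\quad\forall\,\varepsilon\ge0\Big\}\supseteq\mathbb R^5_+,$$
and let $F(s,t)$ be the vector of coefficients, in $\varepsilon$, of
$$H_\varepsilon(s,t)=(s^2+\varepsilon t^2)^4+(s-\varepsilon t)^4+\varepsilon(s-1)^2.$$
Each $H_\varepsilon$ with $\varepsilon\ge0$ is convex, so $F$ is $P$-convex. Its components are
$$s^8+s^4,\quad 4s^6t^2-4s^3t+(s-1)^2,\quad 6s^4t^4+6s^2t^2,\quad 4s^2t^6-4st^3,\quad t^8+t^4.$$
They are polynomials bounded below, hence eventually nondecreasing on every ray. So (R) holds.

For $\varepsilon>0$, the unique minimizer $(s,t)$ of $H_\varepsilon$ belongs to $E(\mathbb R^2)$, and $s^4\le H_\varepsilon(0,0)=\varepsilon$. The equation $\partial_sH_\varepsilon+\varepsilon^{-1}\partial_tH_\varepsilon=0$ reads
$$4(s+t)(s^2+\varepsilon t^2)^3=\varepsilon(1-s).$$
If $t$ stayed bounded along a sequence $\varepsilon\downarrow0$, the left side would be $O(\varepsilon^{3/2})$, which is impossible. Thus $E(\mathbb R^2)$ is unbounded.

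We now build a counterexample from an arbitrary nonexposed face. Suppose that $p,p'\in P$ satisfy (1) and $p'\notin\operatorname{face}(p)$. Then $p\neq0$, because $P$ is pointed. Take $e\in\operatorname{ri}P$ and put
$$p_2=p,\qquad p_1=p+p',\qquad p_0=p_1+e,$$
$$B^*\doteq\{q\in P^*\cap\operatorname{span}P:\ \langle q,p_0\rangle=1\}.$$
The set $B^*$ is a compact base of $P^*\cap\operatorname{span}P$. On it, the functions $\beta(q)\doteq\langle q,p_1\rangle$ and $\gamma(q)\doteq\langle q,p_2\rangle$ satisfy $0\le\gamma\le\beta\le1$, and they have the same zeros by (1). Hence
$$\omega(\varepsilon)\doteq\min\big(\{1\}\cup\{\gamma(q):\ q\in B^*,\ \beta(q)\ge\varepsilon\}\big),\qquad0<\varepsilon\le1,$$
is positive and nondecreasing.

An inequality $\beta\le M\gamma$ on $B^*$ would give $Mp-p_1\in P$, and so $p'\in\operatorname{face}(p)$. Therefore there are $q_k\in B^*$ with
$$\gamma(q_k)>0,\qquad\gamma(q_k)/\beta(q_k)\to0.\tag{11}$$

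Fix an integer $d\ge2$, write $a=1+s^2+t^2$, and define
$$F=f_0p_0+f_1p_1+f_2p_2,\qquad f_0=s^{2d},\quad f_1=(s-1)^2+s^4(st-1)^2,\quad f_2=\phi(a).\tag{12}$$

**Lemma 5.2.** *There is a nonconstant entire function $\phi$ with nonnegative Taylor coefficients such that:*

(a) *$F$ is $P$-convex, satisfies* (R) *on $\mathbb R^2$, and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$;*

(b) *the frontiers of $F$ on the lines $\{s=\sigma\}$, $0<\sigma\le1$, are not uniformly bounded.*

*If* (2) *holds, $\phi$ can be chosen to be a polynomial.*

*Proof.* We first show that, at any point $(s,t)$,
$$0\le\beta\le(10a)^{-2d}\ \Longrightarrow\ \nabla^2f_0+\beta\nabla^2f_1\succeq0.\tag{13}$$
If $s=0$ or $\beta=0$, this matrix is diagonal with nonnegative entries. Otherwise its $tt$ entry is $2\beta s^6>0$, and the Schur complement of that entry is
$$2d(2d-1)s^{2d-2}+\beta\big[2-s^2(42s^2t^2-80st+38)\big].$$
Since $|st|\le a/2$ and $a\ge1$, this is at least $s^{2d-2}+\beta[2-(10as)^2]$. The last quantity is nonnegative if $10a|s|\le1$. If $10a|s|>1$, it is nonnegative because
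$$s^{2d-2}\ge(10a)^{-2d}(10as)^2\ge\beta(10as)^2.$$
This proves (13).

Choose $c_1$ with $\|\nabla^2f_1\|\le c_1a^3$, and consider the nondecreasing function
$$\psi(a)\doteq c_1a^3/\omega\big((10a)^{-2d}\big),\qquad a\ge1.$$
We choose $\phi$ with $\phi(0)=0$ and $\phi'\ge\psi$ on $[1,\infty)$. In general one can take
$$\phi'(a)=\psi(2)+\sum_{j\ge1}(a/j)^{n_j},$$
where the integers $n_j\ge j$ satisfy $(1+1/j)^{n_j}\ge\psi(j+2)$. This series is entire, and its $j$th term majorizes $\psi$ on $[j+1,j+2]$. If (2) holds, then $\beta^k\le c'\gamma$ on $B^*$ for some $c'\ge1$. In that case $\omega(\varepsilon)\ge\varepsilon^k/c'$, so a monomial $\phi$ suffices.

(a): For $q\in B^*$ we have $h_q=f_0+\beta f_1+\gamma f_2$, with $\nabla^2f_0\succeq0$ and $\nabla^2f_2\succeq\phi'(a)I$. At points where $\beta\le(10a)^{-2d}$, the Hessian of $h_q$ is positive semidefinite by (13). At all other points $\gamma\ge\omega((10a)^{-2d})$. There $\gamma\phi'(a)\ge c_1a^3\ge\beta\|\nabla^2f_1\|$, and the Hessian is again positive semidefinite. Since $F$ takes values in $\operatorname{span}P$, it is $P$-convex.

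The polynomials $f_0$, $f_1$ and $a$ are nonnegative, hence eventually nondecreasing on every ray. This gives (R). For $q\in\operatorname{int}P^*$ we have $h_q\ge\langle q,p\rangle f_2$, and therefore $\|F\|\to\infty$.

(b): Fix $\sigma\in(0,1]$ and take $q_k$ as in (11). On the line $\{s=\sigma\}$, the function $h_{q_k}$ has a unique minimizer $(\sigma,t_k)$, which is efficient for that line. Comparison with $(\sigma,1/\sigma)$ gives
$$\sigma^4(\sigma t_k-1)^2\le\frac{\gamma(q_k)}{\beta(q_k)}\,f_2(\sigma,1/\sigma)\longrightarrow0.$$
So $t_k\to1/\sigma$. Letting $\sigma\downarrow0$ and using $\|F\|\to\infty$ proves (b). □

In the next two theorems, the dimension $n$ and the nonempty polyhedron $X\subseteq\mathbb R^n$ are arbitrary.

**Theorem 5.3.** *Let $P\subseteq\mathbb R^m$ be a closed convex pointed cone.*

(a) *$P$ is facially exposed if and only if every real-analytic $P$-convex map satisfying* (R) *on a polyhedron $X$ has uniformly bounded frontiers on $X$.*

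(b) *$P$ has property* (H) *if and only if every polynomial $P$-convex map satisfying* (R) *on a polyhedron $X$ has uniformly bounded frontiers on $X$.*

*Proof.* The direct implications are contained in Theorem 4.2. If $P$ is not facially exposed, there are $p,p'\in P$ satisfying (1) with $p'\notin\operatorname{face}(p)$. If (H) fails, they can be chosen to satisfy (2) as well. Lemma 5.2 then gives an analytic, respectively polynomial, counterexample on $X=\mathbb R^2$, with $g=(s,-s)$ and $b=(\sigma,-\sigma)$. □

By Example 2.2, for the exponential cone the uniform ray test is valid for polynomial maps of every degree, but fails for an entire map.

For semialgebraic cones, the characterization holds without any reference to uniformity.

**Theorem 5.4.** *For a semialgebraic closed convex pointed cone $P$, the following assertions are equivalent:*

(a) *$P$ is facially exposed;*

(b) *every real-analytic $P$-convex map whose frontier is nonempty and bounded on each ray of a polyhedron $X$ has a nonempty bounded frontier on $X$;*

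(c) *every polynomial $P$-convex map on $\mathbb R^2$ whose efficient set is nonempty and bounded on each ray and each line has a bounded efficient set on $\mathbb R^2$.*

*Proof.* Theorem 4.2 shows that (a) implies (b).

Assume (b), and let $F$ be as in (c). Its frontier on $\mathbb R^2$ is nonempty and bounded. Take $\bar x\in E(\mathbb R^2)$ and $v\in E(\mathbb R^2)^\infty$. By (F1) and efficiency, $F$ is constant on $\bar x+\mathbb R_+v$. Since the efficient set of every ray is bounded, $v=0$. This proves (c).

Finally, suppose that (a) fails, and use the notation preceding Lemma 5.2. By (F2), inequality (2) holds. The function $\omega$ is semialgebraic, so $\omega(\varepsilon)\sim c\varepsilon^\kappa$ by (F3). Since $B^*$ is compact and $\beta,\gamma$ have the same zeros, $\gamma\to0$ implies $\beta\to0$. Thus (11) gives $\beta(q_k)\to0$ and
$$\omega(\beta(q_k))\le\gamma(q_k)=o(\beta(q_k)).$$
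Hence $\kappa>1$. Choose $d\ge2$ with
$$1+\frac5{2d-1}<\kappa,\tag{14}$$
and let $F$ be the polynomial map (12) given by Lemma 5.2. Its efficient set is nonempty and bounded on each ray and each line.

For small $\varepsilon>0$, take $q\in B^*$ with $\beta\ge\varepsilon$ and $\gamma=\omega(\varepsilon)$. As $\varepsilon\downarrow0$, we have $\beta\to0$ and $0<\gamma=O(\beta^\kappa)$. The coercive function $h_q$ has a unique minimizer $(s,t)\in E(\mathbb R^2)$, at which
$$2d\,s^{2d-1}=-\beta\,\partial_sf_1-\gamma\,\partial_sf_2,\qquad 2\beta s^5(1-st)=\gamma\,\partial_tf_2.$$

Suppose that $E(\mathbb R^2)$ is bounded. The first equation gives $s\to0$, hence $\partial_sf_1\to-2$, and then $d\,s^{2d-1}\sim\beta$. The second equation now gives
$$\beta^{1+5/(2d-1)}=O(\gamma)=O(\beta^\kappa),$$
contradicting (14). Therefore (c) fails. □

**Remark 5.5.** The map in the last proof has $R_P(\mathbb R^2)=\{0\}\ne E(\mathbb R^2)^\infty$, so the asymptotic formula of Theorem 4.2 fails as well. For cones that are not semialgebraic, we have proved necessity only for the uniform statement of Theorem 5.3. We make no claim that every nonexposed face produces an unbounded frontier on a single polyhedron.
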